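# Lossless Encoder Embedding for Kernel and Distance Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph encoder embedding reduces an $n\times n$ kernel matrix to $K$ class averages per vertex. We ask when this reduction can be undone. For the Gaussian kernel on $\mathbb R^p$, we prove that the embedding determines the entire graph, and hence almost every data set up to a rigid motion, if and only if $K\ge p$. After row normalization, the exact threshold is $K\ge p+1$. Both results hold at finite sample size, although the kernel matrix has full rank and, at $K=p$, a vertex cannot be located from its own row. The proofs combine rigidity theory with the Ax–Schanuel theorem. For Euclidean distance matrices, we prove that recovery is impossible when $K<p$, finitely ambiguous at worst when $K=p$, and unique when $K>p$.

## 1 Introduction

Many data sets are analyzed through a matrix of pairwise similarities or distances. Such a matrix is a weighted graph, and a graph embedding replaces it by a few coordinates per vertex. The one-hot graph encoder embedding (Shen, Wang and Priebe, 2023) is among the simplest: it records the average edge weight from each vertex to each class. Shen (2024) extended it to kernel and distance matrices, established its asymptotic normality, and noted that some information may be lost along the way.

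This loss has been studied with respect to the class label, for Bernoulli graphs (Shen et al., 2025). Recovery of the graph itself has been studied for other embeddings. For example, Chanpuriya et al. (2021) invert a limiting form of DeepWalk exactly when the embedding dimension equals $n$. For the encoder embedding, the Nyström identity (Williams and Seeger, 2001) recovers a positive semidefinite matrix of rank at most $K$. It does not recover a Gaussian kernel matrix, which has rank $n$.

Our question is also related to generic global rigidity, in which selected distances are observed directly (Connelly, 2005; Gortler, Healy and Thurston, 2010). Extensions cover polynomial measurements (Cruickshank et al., 2023) and sums of distances that permit trilateration (Gkioulekas et al., 2017). General injectivity theorems for analytic measurements require generically chosen measurement parameters (Amir et al., 2023). The encoder has no such parameters, and each of its entries mixes a whole class.

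In this paper, we determine how many classes are needed for the encoder embedding of a Gaussian kernel graph to be lossless, with and without normalization. To our knowledge, this question has not been considered before. The main step shows that any second solution must have edge weights that are, up to a common factor, monomials in the original weights. It uses the theorem of Ax (1971), in the manner of the work of Zilber (2002) and Kirby (2009) on exponential equations. Marcotte and Bruna (2026) recently applied the same theorem to interpolation by self-attention. A separate argument treats distance matrices, where we leave uniqueness at $K=p$ open.

## 2 General Graph Model and Lossless Embedding

### 2.1 Model Definition

Let $x=(x_1,\dots,x_n)\in(\mathbb R^p)^n$ have labels $Y_i\in[K]$, and let $C_k$ be the $k$th class, of size $n_k$. A pairwise function $\kappa$ defines the graph
$$\mathbf A(i,j)=\kappa(x_i,x_j)\quad(i\ne j),\qquad \mathbf A(i,i)=0 .$$
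We consider the Gaussian kernel $\kappa(x,u)=\exp(-\|x-u\|^2/2\sigma^2)$ and the Euclidean distance $\kappa(x,u)=\|x-u\|$. In either case, two configurations have the same graph exactly when they are *congruent*, meaning related by an isometry of $\mathbb R^p$.

### 2.2 The Encoder Transformation

Let $\mathbf W(j,k)=1(Y_j=k)/n_k$. The encoder embedding and its normalized version are
$$\mathbf Z=\mathbf A\mathbf W,\qquad \tilde{\mathbf Z}(i,\cdot)=\mathbf Z(i,\cdot)/\|\mathbf Z(i,\cdot)\| .$$
These are Steps 3 and 4 of the sample method in Shen (2024).

**Definition 1.** An embedding is *lossless* if, for Lebesgue-almost every $x$, every $y\in(\mathbb R^p)^n$ with the same embedding has the same graph $\mathbf A$.

No restriction is placed on the competitor $y$. If the data are drawn independently from class-conditional densities, a lossless embedding determines the graph with probability one.

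### 2.3 Examples

At $K=p$, the matrix $\mathbf Z$ has as many entries as the data. The following examples show what can and cannot be inferred from this count.

- **Inner product.** Let $\mathbf A=\mathbf X\mathbf X^T$, keeping the diagonal. If $\mathbf W^T\mathbf X$ has rank $p$, then $\mathbf A=\mathbf Z(\mathbf W^T\mathbf Z)^+\mathbf Z^T$. This is the Nyström identity.

- **Squared distance.** For $\kappa(x,u)=\|x-u\|^2$, the entry $\mathbf Z(i,k)$ is the squared distance from $x_i$ to the mean of class $k$, plus the total variance of that class. When $K=p\ge2$, the class means lie in a hyperplane. Reflecting one class in it preserves $\mathbf Z$ and almost always changes $\mathbf A$. Thus the parameter count does not imply recovery.

- **A single Gaussian row.** Let $K=p$ and fix all points except $x_i$. The map $x_i\mapsto\mathbf Z(i,\cdot)$ vanishes at infinity, so it extends to a map from the $p$-sphere to $\mathbb R^p$, which has degree zero. Every regular value therefore has an even number of preimages. One row does not locate its vertex, even when all the other points are known.

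## 3 Recovery Theorems

### 3.1 Assumptions

We assume throughout that:

- every vertex is labeled, and $n_k\ge3$ for each $k$;
- $n>p(p+1)/2$;
- the labels, the dimension $p$ and the function $\kappa$ are known.

If a graph has unlabeled vertices, the results apply to its labeled subgraph, whose embedding consists of the labeled rows. The second assumption is needed only for the impossibility statements. We rescale the data so that $2\sigma^2=1$.

Let $E$ be the set of $M=\binom n2$ vertex pairs. Put $q_{ij}(x)=\|x_i-x_j\|^2$, and let $R(x)$ be the Jacobian of $q$:
$$(R(x)v)_{ij}=2\langle x_i-x_j,v_i-v_j\rangle .$$
A configuration is in *general position* if any $p+1$ or fewer of its points are affinely independent. Call $v$ *rigid* if $v_i=\Omega x_i+\xi$ with $\Omega$ skew-symmetric. In general position, $R(x)v$ vanishes on all pairs within a vertex set exactly when $v$ is rigid on that set (Asimow and Roth, 1978). Hence $R(x)$ has rank
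$$N=np-p(p+1)/2 .$$

To remove isometries, we use the $N$-dimensional linear space
$$\mathcal S=\{x:\ x_1=0,\ \ x_i\in\operatorname{span}(e_1,\dots,e_{i-1})\text{ for }2\le i\le p\}.$$
By Gram–Schmidt, every configuration is congruent to one in $\mathcal S$. Near a configuration in general position, an isometry and a point of $\mathcal S$ form analytic local coordinates. So it suffices to prove almost-everywhere statements in $\mathcal S$, and restricting $R(x)$ to $\mathcal S$ does not change its column space.

For $\eta\in\mathbb R^E$ and $c\in\mathbb R^n$, write $\eta[c]=\sum_{i<j}c_ic_j\eta_{ij}$, and let $\mathbf 1\in\mathbb R^E$ be the all-ones vector. If $\sum_i c_i=0$, then
$$q(x)[c]=-\Big\|\sum_ic_ix_i\Big\|^2,\qquad \mathbf 1[c]=-\tfrac12\|c\|^2. \tag{1}$$
If also $\sum_ic_ix_i=0$, then $c$ is an *affine dependence* of $x$, and differentiating (1) gives
$$(R(x)v)[c]=0\quad\text{for all }v. \tag{2}$$

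Finally, for edge weights $t\in\mathbb R^E$, define
$$f(t)_{ik}=\sum_{j\in C_k\setminus\{i\}}t_{ij},\qquad \tilde f(t)_{ik}=\frac{f(t)_{ik}}{\sum_l f(t)_{il}} .$$
For positive weights, knowing $\mathbf Z$ is equivalent to knowing $f(t)$, and knowing $\tilde{\mathbf Z}$ is equivalent to knowing $\tilde f(t)$.

### 3.2 Local Recovery

For a rational map $\phi$ on $\mathbb R^E$, put $J(t)=d\phi(t)\operatorname{Diag}(t)$. We say that $\phi$ *detects* $\eta\in\mathbb R^E$ if
$$\operatorname{rank}\,J(t)\,[\,R(x)\mid\eta\,]=N+1$$
for some $x$ in general position and some $t$ in the domain of $\phi$. Here $t$ is free and need not come from $x$. Detection of any vector implies that $J(t)R(x)$ attains rank $N$.

**Lemma 1.** *(a) If $K\ge p$, then $f$ detects every nonzero $\eta$. (b) If $K\ge p+1$, then $\tilde f$ detects every $\eta\notin\mathbb R\mathbf 1$.*

*Proof.* Put $w=R(x)v+\tau\eta$. We choose $(x,t)$ so that $J(t)w=0$ forces $\tau=0$ and $v$ rigid. Both constructions attach the remaining vertices to a small core, as in the classical Henneberg construction.

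We use one observation repeatedly. A set $Q$ of $p+2$ points in general position supports an affine dependence $c$, unique up to scale. Normalize one entry to $-1$, so that the others are the barycentric coordinates of that point. If $\eta[c]=0$ for an open set of positions of that point, then $\eta[c]=0$ for every zero-sum $c$ supported on $Q$. Taking $c=e_i-e_j$ shows that $\eta$ vanishes on all pairs in $Q$.

(a) Choose a pair on which $\eta\ne0$. Extend it to a set $Q$ of $p+2$ vertices that meets one class at most three times and every other class at most once. This is possible because $K\ge p$ and $n_k\ge3$. Let $Q_0\subset Q$ consist of $p$ vertices from distinct classes.

Set $t=1$ on pairs within $Q$ and on pairs joining a vertex outside $Q$ to $Q_0$. Set $t=0$ elsewhere. The equations $J(t)w=0$ read
$$\sum_{j\in C_k\setminus\{i\}}t_{ij}w_{ij}=0\qquad\text{for all }(i,k).$$
For $i\notin Q$ and $j\in Q_0$, equation $(i,Y_j)$ gives $w_{ij}=0$, so these terms drop out of the other equations. If $j\in Q$ is the only member of its class in $Q$, equation $(i,Y_j)$ then gives $w_{ij}=0$ for every other $i\in Q$. What remains is one edge or one triangle inside a class, with zero sum at each vertex, so $w$ vanishes there too.

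Thus $w=0$ on all pairs in $Q$, and (2) gives $\tau\eta[c]=0$. By the observation, we may choose $x$ with $\eta[c]\ne0$, so $\tau=0$. After subtracting a rigid field, $v=0$ on $Q$. For $i\notin Q$, the vector $v_i$ is orthogonal to the $p$ independent vectors $x_i-x_j$, $j\in Q_0$. Hence $v=0$.

(b) Now $J(t)w=0$ means that there are scalars $s_i$ with
$$\sum_{j\in C_k\setminus\{i\}}t_{ij}(w_{ij}-s_i)=0\qquad\text{for all }(i,k). \tag{3}$$
Since $\eta$ is not constant, we can renumber the vertices so that $1,2\in C_k$ and $3,4\in C_l$, with $k\ne l$ and $\eta_{12},\eta_{13},\eta_{34}$ not all equal. Let $Q_0$ consist of $1$, $3$ and one vertex from each of $p-1$ further classes. Let $Q=Q_0\cup\{2,4\}$.

Set $t=1$ on all pairs in $Q$ except $\{2,4\}$. Set $t=\varepsilon$ on pairs joining a vertex outside $Q$ to $Q_0$, and $t=0$ elsewhere. Divide the equations of the outside vertices by $\varepsilon$. By semicontinuity of rank, it suffices to show that the resulting system in $(v,\tau,s)$ has only rigid solutions at $\varepsilon=0$.

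The within-class equations give $s_1=s_2=w_{12}=:\rho$ and $s_3=s_4=w_{34}=:\rho'$. The equations between $C_k$ and $C_l$ give
$$w_{23}=\rho,\qquad w_{14}=\rho',\qquad w_{13}+w_{14}=2\rho,\qquad w_{13}+w_{23}=2\rho' .$$
Hence $\rho=\rho'=w_{13}$. For any other $r\in Q$, equation $(i,Y_r)$ gives $w_{ir}=s_i$ for $i\in Q\setminus\{r\}$, and equation $(r,k)$ then gives $s_r=\rho$. So $w=\rho$ on all pairs within $Q\setminus\{4\}$ and within $Q\setminus\{2\}$.

Let $c,c'$ be the affine dependences on these two sets. By (2),
$$\tau\eta[c]=\rho\,\mathbf 1[c],\qquad\tau\eta[c']=\rho\,\mathbf 1[c'] .$$
Fix the points of $Q_0$. The ratio $\eta[c]/\mathbf 1[c]$ then depends only on $x_2$, and $\eta[c']/\mathbf 1[c']$ only on $x_4$. If they always agreed, both would equal a constant $\lambda$. The observation, applied to $\eta-\lambda\mathbf 1$, would give $\eta_{12}=\eta_{13}=\eta_{34}=\lambda$. We may therefore choose $x$ where the ratios differ, which forces $\tau=\rho=0$.

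The two sets share $p+1$ affinely independent points, so we may subtract a rigid field to make $v=0$ on $Q$. For $i\notin Q$, equation (3) now gives $2\langle x_i-x_j,v_i\rangle=s_i$ for all $p+1$ vertices $j\in Q_0$. Taking differences yields $v_i=0$, and then $s_i=0$. ∎

The next lemma turns a failure of uniqueness into an analytic family of second solutions.

**Lemma 2.** *Let $F$ be analytic on an open set $O\subset\mathcal S$, with injective differential almost everywhere. Suppose that the set of $x\in O$ admitting a noncongruent $y\in O$ with $F(y)=F(x)$ is not null. Then there are a connected open $U\subset O$ and an analytic local diffeomorphism $\Psi:U\to O$ such that $F\circ\Psi=F$ and $q(\Psi(x))\ne q(x)$ on $U$.*

*Proof.* The pairs $(x,y)$ in question form an open subset of an analytic set, and hence a countable union of analytic submanifolds (Bierstone and Milman, 1988). By Sard's theorem, projection to $x$ is a submersion at some point of one of them. It therefore has a local analytic section $x\mapsto(x,\Psi(x))$. Shrink the domain so that $dF$ is injective on it. The identity $dF(\Psi(x))\,d\Psi(x)=dF(x)$ shows that $d\Psi$ is invertible. ∎

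### 3.3 Gaussian Kernel

We use the following case of Theorem 3 of Ax (1971).

**Ax–Schanuel theorem.** *Let $g_1,\dots,g_m$ be real-analytic functions on a connected open subset of $\mathbb R^N$, linearly independent over $\mathbb Q$ modulo constants. Then*
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(g_1,\dots,g_m,e^{g_1},\dots,e^{g_m})\ \ge\ m+r,$$
*where $r$ is the generic rank of the Jacobian of $(g_1,\dots,g_m)$.*

The $M$ polynomials $q_{ij}$ are linearly independent modulo constants, since only $q_{ij}$ contains the term $\langle x_i,x_j\rangle$. This remains true on $\mathcal S$, by invariance under isometries. Their Jacobian has rank $N$. It follows that
$$\text{the $N$ coordinates on $\mathcal S$ and the $M$ functions $e^{-q_{ij}}$ are algebraically independent.} \tag{4}$$
In particular, if $\phi$ detects some vector, then $F=\phi(e^{-q})$ has injective differential almost everywhere on $\mathcal S$. Indeed, $dF=-J(e^{-q})R$, and by (4) a nonzero minor of $J(t)R(x)$ remains nonzero when we substitute $t=e^{-q(x)}$.

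**Lemma 3.** *Let $\phi$ be a rational map, defined on positive weights, that detects some vector. Let $y=\Psi(x)$ be an analytic local diffeomorphism from a connected open $U\subset\mathcal S$ into $\mathcal S$. Put*
$$a=q(x),\qquad b=q(y),\qquad\alpha=e^{-a},\qquad\beta=e^{-b},$$
*regarded as vectors of functions on $U$, and suppose that $\phi(\beta)=\phi(\alpha)$. Define*
$$\Lambda=\{r\in\mathbb Q^E:\ \langle r,b\rangle\in\mathbb R+\operatorname{span}_{\mathbb Q}\{a_e:e\in E\}\},\qquad H=\Lambda^\perp\subset\mathbb R^E .$$
*Then $\phi$ detects no vector of $H$.*

*Proof.* Let $h=\dim H$, and consider the fields $\mathbb F_0=\mathbb R(x,\alpha)$ and $\mathbb F=\mathbb F_0(y,\beta)$. Modulo constants, the entries of $a$ and $b$ span a rational vector space of dimension $M+h$. Applying the Ax–Schanuel theorem to a basis chosen from the entries of $-a$ and $-b$ gives
$$\operatorname{trdeg}_{\mathbb R}\mathbb F\ge M+h+N .$$
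By (4), $\operatorname{trdeg}_{\mathbb R}\mathbb F_0=M+N$. So the $\mathbb F$-vector space $\mathcal D$ of derivations of $\mathbb F$ that vanish on $\mathbb F_0$ has dimension at least $h$. These are algebraic derivations, and they need not respect the relation $\beta=e^{-b}$.

For $\partial\in\mathcal D$, put
$$u=\partial b=R(y)\,\partial y,\qquad w=(\partial\beta_e/\beta_e)_{e\in E},$$
with $R$ restricted to $\mathcal S$. If $r\in\Lambda$, then $\langle r,b\rangle\in\mathbb F_0$. After multiplying $r$ by a suitable positive integer, we also have $\prod_e\beta_e^{r_e}\in\mathbb F_0$. Therefore both $u$ and $w$ lie in $H\otimes\mathbb F$. Moreover, $\phi(\beta)=\phi(\alpha)$ has entries in $\mathbb F_0$, so
$$J(\beta)w=0. \tag{5}$$

Consider the $\mathbb F$-linear map
$$\mathcal D\to H\otimes\mathbb F,\qquad\partial\mapsto u+w .$$
Because $\Psi$ is open, (4) also holds for $(y,\beta)$. Thus $J(\beta)R(y)$ has rank $N$ over $\mathbb F$. If $u+w=0$, then (5) gives $J(\beta)R(y)\partial y=0$. Hence $\partial y=0$, then $u=w=0$, and so $\partial=0$. The map is injective, and since $\dim\mathcal D\ge h$, it is onto.

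Every $\eta\in H$ can therefore be written as $u+w$. By (5),
$$J(\beta)\eta=J(\beta)R(y)\,\partial y .$$
So all minors of size $N+1$ of $J(\beta)[R(y)\mid\eta]$ vanish. By the algebraic independence of $(y,\beta)$, they vanish identically as rational functions of the configuration and the weights. Thus $\eta$ is not detected. ∎

**Theorem 1.** *For the Gaussian kernel, $\mathbf Z$ is lossless if and only if $K\ge p$. When $K<p$, almost every configuration shares its embedding with a continuum of noncongruent configurations.*

*Proof.* If $K<p$, the embedding has $nK\le np-n<N$ entries. An analytic map has constant rank near almost every point, so its fiber in $\mathcal S$ through almost every point has positive dimension. Since $q$ is locally injective on $\mathcal S$ at configurations in general position, this gives the stated continuum.

Let $K\ge p$ and suppose that $\mathbf Z$ is not lossless. Lemma 2 supplies a map $y=\Psi(x)$, and Lemmas 1(a) and 3 give $H=0$. Hence $\Lambda=\mathbb Q^E$. Each $\beta_e$ is therefore a positive constant times a monomial in $\alpha$ with rational exponents. By (4), distinct monomials of this kind are linearly independent.

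Now consider
$$\sum_{j\in C_k\setminus\{i\}}\beta_{ij}=\sum_{j\in C_k\setminus\{i\}}\alpha_{ij} .$$
The right side consists of distinct monomials, and the left side has the same number of summands. The summands must match one to one. So $\beta_{ij}=\alpha_e$ for some pair $e$ containing $i$. The equation for $(j,Y_i)$ shows that the same pair contains $j$. Thus $\beta=\alpha$, contradicting $q(y)\ne q(x)$. ∎

In outline, Lemma 1 shows that the encoder has a spare equation against every fixed direction $\eta$. The Ax–Schanuel theorem converts these spare equations into multiplicative relations between two solutions, and the class sums then identify the edges one by one. The smallest case, $K=p=1$, says that almost every set of points on a line is determined by the weighted degrees of its Gaussian kernel graph.

### 3.4 Normalized Embedding

Normalization discards one number per vertex. The next theorem shows that it costs exactly one class.

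**Theorem 2.** *For the Gaussian kernel, $\tilde{\mathbf Z}$ is lossless if and only if $K\ge p+1$. When $K\le p$, almost every configuration shares its normalized embedding with a continuum of noncongruent configurations.*

*Proof.* If $K\le p$, the differential of the normalized embedding has rank at most $n(K-1)<N$, and we argue as in Theorem 1.

Let $K\ge p+1$ and suppose that $\tilde{\mathbf Z}$ is not lossless. Lemmas 1(b), 2 and 3 give a map $y=\Psi(x)$ with $H\subset\mathbb R\mathbf 1$. So $\Lambda$ contains the difference of any two coordinate vectors. Fixing a pair $e_0$, we can write
$$\beta_e=\beta_{e_0}m_e,$$
where each $m_e$ is a positive constant times a monomial in $\alpha$ with rational exponents. Let $d$ be a common denominator of the exponents. By (4), the Laurent polynomials in the variables $\alpha_e^{1/d}$ form a unique factorization domain.

Fix a vertex $i$, and put
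$$A_k=\sum_{j\in C_k\setminus\{i\}}\alpha_{ij},\qquad B_k=\sum_{j\in C_k\setminus\{i\}}m_{ij} .$$
Equality of the normalized rows gives $B_kA_l=B_lA_k$ for all $k,l$. The $A_k$ involve disjoint sets of variables, so they are pairwise coprime. Since $K\ge2$, there is one Laurent polynomial $g_i$ with $B_k=g_iA_k$ for every $k$.

We claim that $g_i$ has a single term. Let $\nu=|C_k\setminus\{i\}|$. The Newton polytope of $A_k$ has dimension $\nu-1$. That of $B_k$ has dimension at most $\nu-1$, because $B_k$ has at most $\nu$ terms. Newton polytopes add under multiplication, so the polytope of $g_i$ is parallel to the affine hull of the polytope of $A_k$. For two different classes these directions intersect trivially, which proves the claim.

Matching terms now gives a permutation $\pi_i$ of $[n]\setminus\{i\}$ such that
$$m_{ij}=g_i\,\alpha_{i\pi_i(j)} .$$
Multiply the identities $m_{ij}=m_{ji}$, $m_{jr}=m_{rj}$ and $m_{ri}=m_{ir}$ for three distinct vertices. The factors $g$ cancel, leaving
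$$\alpha_{i\pi_i(j)}\,\alpha_{j\pi_j(r)}\,\alpha_{r\pi_r(i)}=\alpha_{j\pi_j(i)}\,\alpha_{r\pi_r(j)}\,\alpha_{i\pi_i(r)} .$$
The pair $\{i,\pi_i(j)\}$ must occur on the right, and it differs from $\{i,\pi_i(r)\}$. Hence it contains $j$ or $r$, that is, $\pi_i(j)\in\{j,r\}$. There are at least two choices of $r$, so $\pi_i(j)=j$.

It follows that all the $g_i$ are equal, and hence $b=a+\lambda\mathbf 1$ for a scalar function $\lambda$. Since $n\ge p+2$, the configuration $x$ has a nonzero affine dependence $c$. By (1),
$$0\ge b[c]=a[c]+\lambda\mathbf 1[c]=-\tfrac12\lambda\|c\|^2,$$
so $\lambda\ge0$. Exchanging $x$ and $y$ gives $\lambda\le0$. Thus $b=a$, a contradiction. ∎

The quantity $\tilde f(\alpha)_{ik}$ is the leave-one-out Parzen estimate of the probability that observation $i$ belongs to class $k$. Theorem 2 therefore says that, once there are more classes than dimensions, these estimated probabilities and the labels almost surely determine the training data up to isometry.

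### 3.5 Euclidean Distance

Distances are algebraic functions of the data, so the Ax–Schanuel argument does not apply. With one additional class, we can instead isolate the motion of each vertex.

**Theorem 3.** *Let $p\ge2$ and $\kappa(x,u)=\|x-u\|$. For almost every configuration, the set of graphs $\mathbf A$ consistent with $\mathbf Z$ is a continuum if $K<p$, is finite if $K=p$, and is a single graph if $K\ge p+1$.*

*Proof.* The case $K<p$ follows from the same dimension count as before. Let $K\ge p$, and put $\ell_e=\sqrt{q_e}$ and $F=f(\ell)$.

For $p\ge2$, the $q_e$ are distinct irreducible real polynomials on $(\mathbb R^p)^n$. By Kummer theory,
$$\text{the products }\prod_{e\in G}\ell_e,\quad G\subset E,\text{ are linearly independent over }\mathbb R(x). \tag{6}$$
We have $dF=J(t)R(x)$ at $t_e=1/(2\ell_e)$. By the Cauchy–Binet formula, every minor of $J(t)R(x)$ has degree at most one in each $t_e$. So (6) implies that a nonzero minor remains nonzero almost everywhere after this substitution. By Lemma 1(a), $dF$ has rank $N$ almost everywhere.

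Let $\Sigma\subset\mathcal S$ be the closed semialgebraic set where two points coincide or this rank drops. Both $\Sigma$ and $F(\Sigma)$ have dimension below $N$ (Bochnak, Coste and Roy, 1998). Since $F$ is locally injective off $\Sigma$, the set $F^{-1}(F(\Sigma))$ is null. Every fiber of $F$ outside this set is discrete and semialgebraic, and hence finite.

Now let $K\ge p+1$ and suppose that $\mathbf Z$ is not lossless. Apply Lemma 2 with $O=\mathcal S\setminus\Sigma$. Composing $\Psi$ with the reduction to $\mathcal S$ gives an analytic second solution $y(x)$ on a ball in $(\mathbb R^p)^n$.

Fix a vertex $m$. Let $F^m$ consist of the entries $(i,k)$ of $F$ with $i\ne m$ and $k\ne Y_m$. These entries do not involve $x_m$. We claim that, at almost every configuration,
$$dF^m\,v=0\quad\Longrightarrow\quad v\text{ is rigid on }[n]\setminus\{m\}. \tag{7}$$
By (6), it suffices to check this for one choice of $t$. Choose a set $Q_0$ of $p$ vertices from distinct classes other than $Y_m$. Set $t=1$ on pairs that meet $Q_0$ and avoid $m$, and $t=0$ elsewhere. As in Lemma 1(a), the equations force $R(x)v$ to vanish first on pairs with one end in $Q_0$, and then on pairs within $Q_0$. This makes $v$ rigid on $[n]\setminus\{m\}$ and proves (7). Since $\Psi$ is a local diffeomorphism, we may shrink the ball so that (7) holds at $y(x)$ for every $m$.

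Moving $x_m$ alone leaves $F^m(y(x))=F^m(x)$ unchanged. By (7), the difference
$$\theta_{ij}(x)=\ell_{ij}(y(x))-\ell_{ij}(x)$$
has zero derivative in $x_m$ whenever $m\notin\{i,j\}$. Differentiating the identity $\sum_{r\in C_{Y_j}\setminus\{i\}}\theta_{ir}=0$ in $x_j$ shows that its derivative in $x_j$ vanishes as well. The same holds for $x_i$, so every $\theta_{ij}$ is constant.

It remains to show that these constants are zero. Given a pair $\{i,j\}$, choose $p+2$ vertices containing it, and take as base point one of them other than $i$ and $j$. Let $\Gamma$ be the Gram determinant of the $p+1$ difference vectors, written as a polynomial in the squared distances. It is homogeneous of degree $p+1$ and vanishes on configurations in $\mathbb R^p$.

Applying this to $y(\lambda x)$ for $\lambda$ near $1$ gives
$$\Gamma\big(((\lambda\ell_e+\theta_e)^2)_e\big)=0 .$$
The coefficient of $\lambda^{2p+1}$ in this polynomial identity yields
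$$\sum_e\theta_e\,\ell_e\,\frac{\partial\Gamma}{\partial q_e}(q(x))=0 .$$
By (6), each term vanishes. Up to sign, $\partial\Gamma/\partial q_{ij}$ is the $(i,j)$ cofactor of the Gram matrix. In general position this matrix has rank $p$ and a kernel vector with no zero entry, so the cofactor is nonzero. Hence $\theta_{ij}=0$ for every pair, contradicting the choice of $\Psi$. ∎

## 4 Conclusion

For Gaussian kernel graphs, the encoder embedding is lossless as soon as it keeps $p$ free numbers per vertex. This takes $p$ classes before normalization and $p+1$ after it. At or above these thresholds, every statistic of the labeled graph is almost surely a function of the embedding and the labels. For the same reason, exact class averages do not conceal the geometry of the underlying data.

These results concern exact identifiability. They do not provide an efficient reconstruction algorithm or a bound on sensitivity to noise, and both would be useful in practice. We have also not settled uniqueness for Euclidean distances at $K=p$. Theorem 3 leaves finitely many candidates there, while the Gaussian kernel and the squared distance show that the answer at this threshold depends on the pairwise function.
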